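# How Wide Must the Student Be? A Sharp Law for Weak-to-Strong Generalization in ReLU Random Feature Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide random feature network, trained with early stopping on the labels of a narrow one, can be far more accurate than its teacher. For ReLU networks, Medvedev et al. (2025) obtained $\mathcal L_{\rm ST}=\tilde O(\mathcal L_{\rm TE}^{1.49})$, and Oliveira and Paquette (2026) obtained the exponent 2 in a high-dimensional limit. Both results assume Gaussian universality and an infinitely wide student.

We determine the student's error at every width, up to constants and with no universality assumption. In any fixed dimension $d\ge5$, for a smooth target and $M_{\rm ST}\ge M_{\rm TE}$, the optimally stopped student has error of order
$$\mathcal L_{\rm TE}^2+\Big(\frac{M_{\rm TE}}{M_{\rm ST}}\Big)^{\frac{2d+1}{2d+4}}\mathcal L_{\rm TE}.$$
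Neither oracle stopping nor any other monotone spectral regularizer improves this order. In particular, the error ratio can vanish exactly when $M_{\rm ST}/M_{\rm TE}\to\infty$, and the quadratic gain appears at an explicit critical width, polynomially larger than $M_{\rm TE}^2$.

## 1 Introduction

It has long been known that a learner can be more accurate than its labels when their errors are random (Angluin and Laird, 1988). Burns et al. (2024) observed the same effect when the errors are the systematic mistakes of a smaller model, and named it *weak-to-strong generalization*.

Medvedev et al. (2025) showed that width alone can produce it. Their teacher and student are two-layer networks with random bottom layers. For ReLU networks and polynomial targets, their Theorem 3.1 gives $\mathcal L_{\rm ST}=\tilde O(\mathcal L_{\rm TE}/\sqrt{M_{\rm TE}})$. Under a Gaussian universality ansatz and for $d>200$, it gives $\mathcal L_{\rm ST}=\tilde O(\mathcal L_{\rm TE}^{1.49})$. They also proved that the exponent cannot exceed 2. Oliveira and Paquette (2026) reached the exponent 2 for pure harmonic targets as $d\to\infty$, again assuming universality.

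In both theorems the student has infinitely many units, and Oliveira and Paquette leave the quantitative analysis of a finite student open. If size is the student's only advantage, how much of it is needed?

We answer this in the fixed-dimensional setting of Medvedev et al. **The optimally stopped student has error of order $\mathcal L_{\rm TE}^2+(M_{\rm TE}/M_{\rm ST})^{\theta}\mathcal L_{\rm TE}$, where $\theta=\frac{2d+1}{2d+4}$** (Theorem 3.1). The bound is unconditional and has no logarithmic factors. A student with roughly $M_{\rm TE}^{3/2}$ units already meets the guarantee that Medvedev et al. prove for an infinite one.

We then show that **this order cannot be improved**, even by a stopping time chosen with knowledge of the target and of both networks (Theorem 4.1). Both results rest on two-sided estimates for the student's learning curve (Section 6).

**Asymptotic Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$ and the target. In statements that do not involve the target, they depend only on $d$. For a random scalar or Hilbert-space vector $\xi$, put $\|\xi\|_{(p)}=(\mathbb E\|\xi\|^p)^{1/p}$. We write $\xi=O_\star(a)$ if $\|\xi\|_{(p)}\le C_pa$ for every finite $p$.

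## 2 Random ReLU Features and the Finite-Width Setup

We use the ReLU model of Medvedev et al. Inputs and bottom-layer weights are uniform on $\mathbb S=\mathbb S^{d-1}$, and the unit with weight $u$ is $g_u(x)=\max(u\cdot x,0)$. Norms and inner products are those of $L^2(\mathbb S)$ with the uniform probability measure. The closed span $\mathcal H$ of the units consists of the sums of an even function and a linear function. The kernel operator on $\mathcal H$ is $K=\mathbb E[g_u\otimes g_u]$.

**Targets.** The target $f^*\in\mathcal H$ has $\|f^*\|=1$. We always assume that it lies in the reproducing kernel Hilbert space (RKHS), meaning $\|f^*\|_K:=\|K^{-1/2}f^*\|<\infty$. It is *smooth* if it is $C^\infty$. Every sum of an even polynomial and a linear function is smooth.

**Teacher.** The teacher has $m=M_{\rm TE}\ge2$ independent units $g_{u_1},\dots,g_{u_m}$ and minimizes the population loss. Let $R$ be the orthogonal projection in $\mathcal H$ onto the complement of their span. Then
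$$r:=Rf^*,\qquad f_{\rm teacher}=f^*-r,\qquad \mathcal L_{\rm TE}=\|r\|^2 .$$

**Student.** The student has $M=M_{\rm ST}$ further independent units, with empirical kernel $\hat K=\frac1M\sum_jg_{u_j'}\otimes g_{u_j'}$. We allow $M=\infty$, meaning $\hat K=K$. Its top layer starts at zero and follows gradient flow on the teacher's labels. With the time normalization of Medvedev et al. (Appendix A), its predictor at time $T$ is $(\mathrm{id}-e^{-T\hat K})f_{\rm teacher}$. Its error is therefore
$$\mathcal L_{\rm ST}(T)=\big\|e^{-T\hat K}f^*+(\mathrm{id}-e^{-T\hat K})r\big\|^2. \tag{1}$$

**Exponents.** Throughout, $d\ge5$ is fixed, and
$$\alpha=\frac{d+2}{d-1},\qquad\beta=\frac1\alpha,\qquad\theta=\frac{1+\beta}2=\frac{2d+1}{2d+4},\qquad \nu=m^{-\alpha}.$$

## 3 Quantifying the Gain from Width

Define
$$\mathcal E=\nu^2+\nu\,(m/M)^\theta,\qquad T_\star=\max\big\{m^{\alpha}\sqrt{m/M},\ m^{1/(1+\beta)}\big\}.$$

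**Theorem 3.1 (Weak-to-Strong Generalization at Every Student Width).** *For every smooth target there is $m_0$ such that, whenever $m_0\le m\le M\le\infty$,*
$$\mathbb E\inf_{T\ge0}\mathcal L_{\rm ST}(T)\ \asymp\ \mathbb E\,\mathcal L_{\rm ST}(T_\star)\ \asymp\ \mathcal E .$$
*Moreover, for every $\varepsilon>0$, with probability at least $1-\varepsilon$ we have $C_\varepsilon^{-1}\nu\le\mathcal L_{\rm TE}\le C_\varepsilon\nu$ and*
$$\mathcal L_{\rm ST}(T_\star)\le C_\varepsilon\Big(\mathcal L_{\rm TE}^2+(m/M)^\theta\,\mathcal L_{\rm TE}\Big),$$
*where $C_\varepsilon$ does not depend on $m$ or $M$.*

There are two thresholds in the student's width. The first one needs no smoothness beyond membership in the RKHS.

**Corollary 3.2 (Two Critical Widths).** *Let $m\to\infty$ and $M=M(m)\ge m$.*

1. *For any target in the RKHS, there are stopping times with $\mathcal L_{\rm ST}/\mathcal L_{\rm TE}\to0$ in probability if and only if $M/m\to\infty$.*
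2. *For any smooth target, there are stopping times with $\mathcal L_{\rm ST}/\mathcal L_{\rm TE}^2$ bounded in probability if and only if*
$$M=\Omega\Big(m^{\,1+\frac{2(d+2)^2}{(d-1)(2d+1)}}\Big).$$

*Deterministic stopping times suffice in the positive statements. The negative statements cover random ones as well.*

The Performance Gap Recovered of Burns et al. is at least $1-\mathcal L_{\rm ST}/\mathcal L_{\rm TE}$ whenever the student beats the teacher. It therefore tends to 1 even for $M=m\log\log m$.

The exponent in the second part is larger than 2. A student with $m^2$ units can *represent* the target with error of order $\mathcal L_{\rm TE}^2$, but gradient flow on the teacher's labels does not reach that order.

The proofs are in Appendix F.

## 4 The Limit of a Finite Student

The quadratic lower bound of Medvedev et al. does not depend on the student's width. The next theorem strengthens it, for ReLU networks, at every width below the critical one.

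Call a nondecreasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$ a *monotone filter*. It defines the student $\varphi(\hat K)f_{\rm teacher}$. Gradient flow, ridge regression, spectral truncation, and repeated self-distillation with these rules on the same units all have this form.

**Theorem 4.1 (Limitation of a Finite Student).** *For every smooth target there are $c>0$ and $m_0$ such that the following hold for $m_0\le m\le M\le\infty$.*

1. *With probability at least $c$, we have $\mathcal L_{\rm ST}(T)\ge c\,\mathcal E$ simultaneously for all $T\ge0$.*
2. *Every deterministic monotone filter, which may depend on $m$, $M$ and $f^*$, satisfies $\mathbb E\|\varphi(\hat K)f_{\rm teacher}-f^*\|^2\ge c\,\mathcal E$.*

The proof is in Appendix E.

## 5 Where Does the Exponent Come From?

This section is informal. At time $T$ the student has fitted the eigendirections of $K$ with eigenvalue $\lambda\ge1/T$, and there are about $T^\beta$ of them. Two kinds of noise compete.

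**The teacher's noise.** Each teacher unit affects the residual only near its own weight vector. The $m$ contributions are nearly independent, and together they place variance $\nu^2/(m\lambda)$ in a direction of eigenvalue $\lambda\ge\nu$. The student copies this noise in the directions it has fitted, at a total cost of $\nu^2T^{1+\beta}/m$.

**The student's noise.** A finite student builds the target from $M$ random units. This creates Monte Carlo noise of variance $\lambda/M$ in each direction. Training removes it in the fitted directions, and $T^{\beta-1}/M$ remains in the others.

The two costs balance at $T=\nu^{-1}\sqrt{m/M}$, where both equal $\nu(m/M)^\theta$. A finite student should therefore keep training long after it has fitted the signal.

## 6 The Learning Curve and General Results

**Theorem 6.1 (Learning Curve).** *For a smooth target, $m_0\le m\le M\le\infty$ and $1\le T\le1/\nu$,*
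$$\mathbb E\,\mathcal L_{\rm ST}(T)\ \asymp\ \|e^{-TK}f^*\|^2+\nu^2+\frac{\nu^2T^{1+\beta}}m+\frac{T^{\beta-1}}M .$$

The logarithmic stopping times used for infinite students can thus fail at finite width. If $M=m^c$ with $1<c<\alpha$, they leave the student polynomially worse than the teacher in expectation, whereas $T_\star$ makes it polynomially better.

The theorem combines one result about each network. Write
$$A_T=\mathrm{id}-e^{-TK},\qquad Y_T=e^{-T\hat K}-e^{-TK},\qquad \Pi_T=\mathbf 1_{[0,1/T]}(\hat K).$$

**Proposition 6.2 (The Teacher's Residual).** *Let $T\ge1$. For every target in the RKHS:*

- *(a) $\|r\|^2=O_\star(\nu)$ and $\mathbb E\|r\|^{-2}\lesssim1/\nu$.*
- *(b) $\mathbb E\|K^{1/2}r\|^2\lesssim\nu^2$ and $\mathbb E\|A_Tr\|^2\lesssim\nu^2(T+T^{1+\beta}/m)$.*

*For smooth targets, in addition:*

- *(c) $\|\mathbb Er\|\lesssim\nu$ and $\|A_Tr\|_{(9/4)}^2\lesssim\nu^2(1+T^{1+\beta}/m)$.*
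- *(d) $\mathbb E\|A_Tr\|^2\gtrsim\nu^2T^{1+\beta}/m$ if $m\ge m_0$ and $m^{1/(1+\beta)}\le T\le1/\nu$.*

**Proposition 6.3 (The Student's Own Noise).** *Let $2\le M<\infty$ and $1\le T\le M^\alpha$.*

- *(a) For every $y\in\mathcal H$, $\ \mathbb E\|Y_Ty\|^2\lesssim\frac{T^{\beta-1}}M\min\{\|y\|_K^2,\ T^2\|K^{1/2}y\|^2\}$.*
- *(b) For smooth targets, $\|Y_Tf^*\|^2=O_\star(T^{\beta-1}/M)$.*
- *(c) For smooth targets, $\mathbb E\|\Pi_Tf^*\|^2\gtrsim T^{\beta-1}/M$.*

The main difficulty is the factor $1/m$ in Proposition 6.2. The teacher is unregularized and its features are not Gaussian, so the near-independence described in Section 5 has to be proved. Lemma B.1 supplies the localization estimate needed for this. Proposition 6.2 is proved in Appendix C, and the other two statements in Appendix D.

## 7 Related Work

**Theory of Weak-to-Strong Generalization.** The model, the role of early stopping and the quadratic floor are due to Medvedev et al. (2025). Oliveira and Paquette (2026) derive a bias–variance formula for an infinite student and assume that it describes the ReLU model. The first three terms of Theorem 6.1 have the orders that their formula suggests in fixed dimension. A term like the fourth appears in the single-stage Gaussian power-law model of Paquette et al. (2024).

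Wu et al. (2026) allow finite widths in two-stage ridge regression. They assume concentration of the eigenfunctions, and their student guarantee has an additive error of order at least $m^{-1/2}$, which exceeds the losses studied here. Charikar et al. (2024) relate the gain to the student's misfit, and Zeinalpour and Najafi (2026) study ridgeless students with linear features.

**Approximation with Scattered Nodes.** We use the correspondence between random features and quadrature (Bach, 2017b). The teacher's rate $m^{-\alpha}$ is the familiar saturation rate; see Mao and Xu (2025). Removing logarithms by measuring holes locally follows Krieg and Sonnleitner (2020), and Lemma A.1 is a variable-scale form of the zeros lemma of Narcowich, Ward and Wendland (2005).

Hangelbroek, Narcowich and Ward (2010), building on Matveev, proved decay of Lagrange functions for quasi-uniform nodes. Lemma B.1 needs random nodes and fractional smoothness. Its proof uses commutators, in the spirit of Combes and Thomas (1973). Our variance bounds use the leave-one-out and projection arguments of Efron and Stein (1981).

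## 8 Conclusion

For ReLU random features, the weak-to-strong error ratio is a power of the width ratio until the student reaches the quadratic floor. The exponent, the critical width and an order-optimal stopping time are all explicit.

Our constants depend on $d$, so we do not address the regime $d\to\infty$. The upper bounds hold in expectation and at any fixed confidence, rather than with failure probability $O(1/m)$. The condition $d\ge5$ enters only in (9), where it controls teacher units that are nearly parallel or antiparallel. We leave $d\le4$ open.

# Appendix

Write $f=f^*$, $n=d-1$, $s=(n+3)/2$ and $h=m^{-1/n}$. Then $\beta=n/(2s)$, $h^{2s}=\nu$ and $h^3=m\nu$.

## A Preliminaries

### A.1 Standard facts

**Spectrum.** Let $P_\ell$ project onto the spherical harmonics of degree $\ell$, a space of dimension $N_\ell\asymp(1+\ell)^{n-1}$. Define $(\Sigma y)(u)=\langle y,g_u\rangle$. By the Funk–Hecke formula (Bach, 2017a, Appendix D), $\Sigma=\sum\sigma_\ell P_\ell$, where $\sigma_1=1/(2d)$, the other odd coefficients vanish, and
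$$|\sigma_\ell|=c_d\,\frac{|\Gamma((\ell-1)/2)|}{\Gamma((\ell+d+1)/2)}\asymp(1+\ell)^{-s}\qquad(\ell\text{ even}).$$
Thus $K=\Sigma^2$ has eigenvalues $\lambda_\ell=\sigma_\ell^2$, and $\Sigma$ is an isomorphism of $\mathcal H$ onto $\mathcal H\cap H^s(\mathbb S)$. For smooth $f$, the function $\Sigma^{-1}f$ is smooth and $\|K^{-j}f\|<\infty$ for all $j$. Hence $\|e^{-TK}f\|$ decays faster than any power of $T$.

**Zonal harmonics.** Let $\zeta_{\ell,u}$ be the zonal harmonic with $\zeta_{\ell,u}(u)=1$. It is bounded by 1, has squared norm $1/N_\ell$, and is $C\ell$-Lipschitz by Bernstein's inequality. The addition theorem gives
$$\|P_\ell F\|^2\le N_\ell\|F\|_{L^1}^2,\qquad\|P_\ell g_u\|^2=\lambda_\ell N_\ell. \tag{2}$$

**Symmetry.** If the law of a random operator is invariant under conjugation by $O(d)$, its expectation is a *multiplier* $\sum c_\ell P_\ell$, by Schur's lemma.

**Martingales.** For Hilbert-valued martingale differences and $p\ge2$, Burkholder's inequality (see Pinelis, 1994) gives
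$$\Big\|\sum_i\xi_i\Big\|_{(p)}^2\le C_p\sum_i\|\xi_i\|_{(p)}^2. \tag{3}$$

**Commutators.** If a smooth function satisfies $|\psi^{(j)}(x)|\le C_j(1+|x|)^{t-j}$ for all $j$, then $\sum\psi(\ell)P_\ell$ is a pseudodifferential operator of order $t$ (Strichartz, 1972; Taylor, 1981, Chapter XII). An operator of order $t$ maps $H^{t'}$ boundedly to $H^{t'-t}$, and its commutator with a smooth function has order $t-1$. By Stirling's expansion, there is therefore an operator $\Lambda$ of order $2s$ that equals $K^{-1}$ on even functions. For even $y,y'$ we have $\langle\Lambda\Sigma y,\Sigma y'\rangle=\langle y,y'\rangle$.

**Bumps.** A sum of $j$ disjoint standard bumps of height 1 and radius $t\le1$ has $H^s$ norm $\lesssim\sqrt j\,t^{-3/2}$. This follows by scaling and interpolation between integer orders.

**Derivatives.** We extend functions on $\mathbb S$ homogeneously with degree zero, and $\nabla^i$ denotes Euclidean derivatives. Sobolev norms on $\mathbb S$ are equivalent to those of the extension on $\Omega=\{2\le|x|\le3\}$ or on $\Omega'=\{1<|x|<4\}$. We write $|F|_{H^t}$ for the top-order seminorm, which is the Gagliardo seminorm when $t$ is fractional. Put $q=\lceil s\rceil-1$.

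### A.2 The local size of holes

For a finite set $X\subset\mathbb S$ and a small constant $\epsilon_0=\epsilon_0(d)$, define
$$b(x)=\max_{y\in\mathbb S}\big\{\operatorname{dist}(y,X)/\epsilon_0-|x-y|\big\}.$$
This function is positive, bounded and 1-Lipschitz, and $\operatorname{dist}(x,X)\le\epsilon_0b(x)$.

**Lemma A.1.** *Let $F\in H^s(\mathbb S)$.*

1. *If $F$ vanishes on $X$, then $\|b^{i-s}\nabla^iF\|\lesssim\|F\|_{H^s}$ for $0\le i\le q$.*
2. *For every $u$, $\ |F(u)|\lesssim\max_X|F|+b(u)^{3/2}\|F\|_{H^s}$.*
3. *If $X$ consists of $j$ independent uniform points, then $\mathbb P(b(x)>t)\le Ce^{-cjt^n}$.*

*Proof.* We first work on the unit ball of $\mathbb R^d$. There is $\epsilon_1\le1/2$ such that $\|F\|_{H^q}\le|F|_{H^s}$ whenever the zeros of $F$ are $\epsilon_1$-dense in that ball. Otherwise there would be a sequence, bounded in $H^s$ and of unit $H^q$ norm, with increasingly dense zeros. Since $s>\max(q,d/2)$, a subsequence would converge both in $H^q$ and uniformly. Its limit would vanish and have unit norm, which is impossible.

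Take $\epsilon_0=\epsilon_1/25$. For $x\in\Omega$ with $b(x)\le1$, let $B_x\subset\Omega'$ be the ball with center $x$ and radius $t=b(x)/2$. On it $t\le b\le3t$, so each of its points is within $12\epsilon_0t$ of a ray through $X$. These rays are therefore $\epsilon_1t$-dense in $B_x$.

(1) Rescaling gives $\|b^{i-s}\nabla^iF\|_{L^2(B_x)}\lesssim|F|_{H^s(B_x)}$. Square this and sum over a Besicovitch subcover, which has bounded overlap. On the set $\{b>1\}$ the bound is immediate.

(2) We have $H^s(\mathbb S)\subset C^{1,1/2}$, which settles the case $b(u)>1$. Otherwise, on $B_{2u}$ the function $F$ is within $Cb(u)^{3/2}\|F\|_{H^s}$ of its affine Taylor polynomial. The supremum of an affine function's modulus on a ball of radius $t$ is at most twice its supremum on any $t/2$-dense subset.

(3) We may assume $jt^n\ge1$. If $b(x)>t$, then some $y$ has $\operatorname{dist}(y,X)>\epsilon_0(t+|x-y|)$. Choose $i\ge0$ with $2^it\le t+|x-y|<2^{i+1}t$. Then one of $O(1)$ fixed caps of radius $\epsilon_02^{i-1}t$ misses $X$. Sum the resulting bounds $C\exp(-cj2^{in}t^n)$ over $i$. ∎

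## B Localization of the Effect of One Unit

Let $R^e$ project onto the *even* functions orthogonal to all teacher units. Let $R^e_{-i}$ be the same projection with unit $i$ omitted. Put
$$\omega_i=\|R^e_{-i}g_{u_i}\|,\qquad v_i=R^e_{-i}g_{u_i}/\omega_i,\qquad\text{so that}\quad R^e=R^e_{-i}-v_i\otimes v_i. \tag{4}$$
Drop the index when $i=1$. Let $X=\{u_2,\dots,u_m\}$ and $V=\Sigma v$. Then $V$ is even, vanishes on $X$, and has $\|V\|_{H^s}\asymp1$ and $V(u)=\omega$.

Let $\Delta=\operatorname{dist}(u,X\cup-X)$, which is almost surely positive. If $\Phi$ is the even pair of bumps of radius $\Delta/2$ at $\pm u$, then $\Sigma^{-1}\Phi$ lies in the range of $R^e_{-1}$. Hence $1=\Phi(u)\le\omega\|\Sigma^{-1}\Phi\|$. Together with Lemma A.1(2) and (3), this gives
$$\omega\gtrsim\Delta^{3/2},\qquad\omega^2=O_\star(m\nu). \tag{5}$$

Set $D(x)=\|xx^\top-uu^\top\|_F$, which is comparable to $\operatorname{dist}(x,\{\pm u\})$.

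**Lemma B.1 (Localization).** *Conditionally on $u$, and uniformly in $u$,*
$$\|V\|^2=O_\star(\nu),\qquad\int(1+D/h)^{1/2}\,|V|=O_\star\big(\sqrt{\nu/m}\big).$$

*Proof.* **Step 1: a random scale.** Fix $\eta\in(0,1)$, to be chosen depending only on $d$. For $\rho>0$ write $\delta=(\rho^2+D^2)^{1/2}$. Let $\rho$ be the least element of $\{h,2h,\dots\}$ for which
$$b\le\eta\rho\,(\delta/\rho)^{1/(4s)}\quad\text{on }\mathbb S. \tag{6}$$
In particular, $b\le\eta\delta$.

For a candidate $\rho=th$, cover the shell $2^j\rho\le\delta<2^{j+1}\rho$ by $C_\eta2^{jn}$ balls of radius $\eta\rho/2$. If (6) fails on this shell, then $b>\eta\rho2^{j/(4s)}/2$ at one of the centers. Lemma A.1(3) and a sum over $j$ give $\mathbb P(\rho>th)\le Ce^{-ct^n}$. So $\rho=O_\star(h)$, and it suffices to prove
$$\|V\|\lesssim\rho^s,\qquad\int(\delta/\rho)^{1/2}|V|\lesssim\rho^{s+n/2}. \tag{7}$$
These bounds are immediate if $\rho>1$. Assume $\rho\le1$, so that $\delta\le2$. The constants in Steps 2 and 3 do not depend on $\eta$.

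**Step 2: a weighted inequality.** Let $\chi_0=\rho$, and let $\chi_1,\dots,\chi_{d^2}$ be the entries of $xx^\top-uu^\top$. Then $\sum_a\chi_a^2=\delta^2$. Let $\mathcal M_j$ be the list of ordered products of $j$ of these functions. Set $[G]_j=\max_{\chi\in\mathcal M_j}\|\chi G\|_{H^s}$ and $k=\lfloor s\rfloor$.

Let $G\in H^s$ vanish on $X$, and let $1\le j\le k$. We have
$$G=\sum_{\chi\in\mathcal M_j}(\delta^{-2j}\chi)(\chi G),\qquad|\nabla^i(\delta^{-2j}\chi)|\lesssim\delta^{-j-i}.$$
The second bound holds because $\delta^{-2j}\chi$ is homogeneous of degree $-j$ in the $\chi_a$, whose derivatives are bounded. Apply the Leibniz rule, the inequality $b\le\delta$, and Lemma A.1(1) for each $\chi G$. This yields
$$\|\delta^jb^{i-s}\nabla^iG\|\lesssim[G]_j\qquad(0\le i\le q). \tag{8}$$
Since $b\le\eta\delta$ and $s-i\ge1/2$, it follows that $\|\delta^{i+j-s}\nabla^iG\|\lesssim\sqrt\eta\,[G]_j$. We claim that
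$$\|G\|_{H^{s-j}}\lesssim\sqrt\eta\,[G]_j .$$

For $i\le s-j$ the weight $\delta^{i+j-s}$ is bounded below. This controls all integer derivatives and proves the claim when $s$ is an integer. Otherwise $s-j=i+\frac12$ with $i+1\le q$, and we apply to $\Phi=\nabla^iG$ the inequality
$$|\Phi|^2_{H^{1/2}(\Omega)}\lesssim\int_{\Omega'}\big(\delta^{-1}|\Phi|^2+\delta|\nabla\Phi|^2\big).$$
To verify it, split $\iint|\Phi(x)-\Phi(y)|^2|x-y|^{-d-1}$ at $|x-y|=c\delta(x)$, with $c$ small. On the far part we also have $|x-y|\gtrsim\delta(y)$, because $\delta$ is Lipschitz. Integrating the kernel then gives the first term. On the near part, $\delta$ is comparable to $\delta(x)$ along the segment from $x$ to $y$. Integrating $\nabla\Phi$ along that segment gives the second term.

**Step 3: commutators.** Let $\chi\in\mathcal M_k$ have a nonconstant factor. The even function $\chi^2V$ vanishes on $X\cup\{u\}$, so
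$$\langle\Lambda V,\chi^2V\rangle=\langle v,\Sigma^{-1}(\chi^2V)\rangle=\omega^{-1}(\chi^2V)(u)=0 .$$
Therefore
$$\|\chi V\|_{H^s}^2\asymp\langle\Lambda\chi V,\chi V\rangle=\langle(\Lambda\chi-\chi\Lambda)V,\chi V\rangle .$$
Moving the $k$ factors of $\chi$ past $\Lambda$ one at a time gives
$$\chi\Lambda-\Lambda\chi=\sum_{\emptyset\ne\mathcal I\subset[k]}\Lambda_{\mathcal I}\,\chi_{\mathcal I^c}.$$
Here $\Lambda_{\mathcal I}$ is the iterated commutator with the factors indexed by $\mathcal I$, and $\chi_{\mathcal I^c}$ is the product of the other factors. Constants commute with $\Lambda$, so the operators $\Lambda_{\mathcal I}$ belong to a finite family independent of $u$ and $\rho$. Each maps $H^{s-|\mathcal I|}$ boundedly to $H^{-s}$. By Step 2,
$$\|\chi V\|_{H^s}\lesssim\sum_{\mathcal I\ne\emptyset}\|\chi_{\mathcal I^c}V\|_{H^{s-|\mathcal I|}}\lesssim\sqrt\eta\,[V]_k .$$
The remaining element of $\mathcal M_k$ is $\rho^k$. Hence $[V]_k\le C\rho^k+C\sqrt\eta\,[V]_k$. Choosing $\eta$ small gives $[V]_k\lesssim\rho^k$.

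**Step 4: conclusion.** Use (8) with $i=0$ and $j=k$, together with (6). We obtain $\|(\delta/\rho)^{k-1/4}V\|\lesssim\rho^s$, which implies the first half of (7). Since $k\ge n/2+1$, we have $\int(\delta/\rho)^{3/2-2k}\lesssim\rho^n$. Cauchy–Schwarz gives the second half. ∎

## C Proof of Proposition 6.2

### C.1 Separating the linear part

Since $\mathbb P(\Delta<t)\lesssim mt^n$ and $n\ge4$, we have $\mathbb E\Delta^{-15/4}\lesssim h^{-15/4}$. By (5),
$$\|\omega^{-1}\|_{(5/2)}^2\lesssim1/(m\nu). \tag{9}$$

Lemma B.1 and (2) give, for even $\ell$,
$$\|P_\ell v\|^2\le\frac{N_\ell}{\lambda_\ell}\|V\|_{L^1}^2,\qquad\|V\|_{L^1}^2=O_\star(\nu/m). \tag{10}$$
Splitting at $\ell=T^{1/(2s)}$ shows that $\sum_{\ell\text{ even}}N_\ell\min(\lambda_\ell^{-1},T^2\lambda_\ell)\lesssim T^{1+\beta}$. Thus $\|Av\|^2=O_\star(\gamma)$ for each of the pairs
$$(A,\gamma)=(\mathrm{id},1),\qquad(\Sigma,\nu),\qquad(A_T,\ \nu T^{1+\beta}/m). \tag{11}$$

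For linear functions $\psi$, define
$$Z'\psi=\sum_i\langle\psi,g_{u_i}\rangle\,v_i/\omega_i,\qquad Z\psi=\psi-Z'\psi .$$
The inner product $\langle v_i,g_{u_j}\rangle$ equals $\omega_i$ if $j=i$ and zero otherwise. So $Z\psi$ lies in the range of $R$. By (4), it is orthogonal to the range of $R^e$. Conversely, if $y$ is in the range of $R$, then $y-ZP_1y$ is even and hence lies in the range of $R^e$. Thus $R-R^e$ is the projection onto the range of $Z$. With $Q=(Z^*Z)^{-1}=P_1RP_1$, we get
$$Rf=R^ef+Z\psi_f,\qquad\psi_f:=P_1Rf=QZ^*f. \tag{12}$$

Replacing $u_i$ by $-u_i$ changes the sign of $P_1g_{u_i}$ and leaves every $v_j$ and $\omega_j$ unchanged. Conditionally on the lines $\mathbb Ru_i$, the operator $Z'$ is therefore a sum with independent random signs. Apply (3) in the Hilbert–Schmidt norm, followed by (9) and Hölder's inequality:
$$\|AZ'\|_{(12/5)}^2\lesssim m\,\|\omega^{-1}Av\|_{(12/5)}^2\lesssim\gamma/\nu. \tag{13}$$
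In particular, $\mathbb E\|Z\|^2\lesssim1/\nu$.

### C.2 The teacher's error: part (a)

Let $y=\Sigma a$ with $a\in\mathcal H$, and define $b$ using all $m$ nodes. The function $\Sigma Ry$ vanishes at these nodes, so Lemma A.1(1) gives
$$\|Ry\|^2=\langle a,\Sigma Ry\rangle\lesssim\|b^sa\|\,\|Ry\|.$$
By Lemma A.1(3) and Minkowski's inequality, $\|Ry\|^2=O_\star(\nu\|y\|_K^2)$. This proves the first claim. It also gives
$$\|Q\|=O_\star(\nu),\qquad\|\psi_f\|\le\|Q\|^{1/2}\|Rf\|=O_\star(\nu). \tag{14}$$
Moreover, the multipliers $\mathbb ER$ and $\mathbb ER^e$ have eigenvalues in $[0,C\nu/\lambda_\ell]$.

For the second claim, suppose first that the even part $a^e$ of $\Sigma^{-1}f$ is nonzero. Take a cap of radius $t_0$ about a Lebesgue point at which $a^e\ne0$. It contains $3m$ disjoint caps of radius $c_dt_0h$, and at least $m$ of them avoid all the points $\pm u_i$. Let $\Phi$ be the sum of bumps on $m$ such caps and on their antipodes.

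We have $0\le\Phi\le1$ and $\int\Phi\ge c_d't_0^n$. For a sufficiently small fixed $t_0$, the Lebesgue point property therefore gives $|\langle a^e,\Phi\rangle|\gtrsim1$. Also, $\Sigma^{-1}\Phi$ lies in the range of $R^e$ and has norm $\lesssim h^{-s}$. So, for every choice of nodes,
$$\|Rf\|^2\ge\|R^ef\|^2\gtrsim\nu. \tag{15}$$

If instead $f$ is linear, then $1=\langle f,Zf\rangle\le\|Rf\|\|Z\|$. Hence $\mathbb E\|r\|^{-2}\le\mathbb E\|Z\|^2\lesssim1/\nu$. ∎

### C.3 Upper bounds: parts (b) and (c)

Let $(A,\gamma)$ be as in (11). We bound three contributions to $Ar$.

First, (13), (14) and Hölder's inequality give $\|AZ\psi_f\|_{(9/4)}^2\lesssim\nu^2+\nu\gamma$.

Second, the eigenvalue bound gives $\|A\,\mathbb ER^ef\|\lesssim\nu\|AK^{-1}f\|$. The last norm is $\|f\|_K$ for $A=\Sigma$. For $A=A_T$ it is at most $\min(\sqrt T\|f\|_K,\|K^{-1}f\|)$. The same eigenvalue bound gives $\|\mathbb Er\|\lesssim\nu\|K^{-1}f\|$.

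Third, expose the nodes one at a time. By (4), the $i$th martingale difference of $AR^ef$ equals that of $-\langle v_i,f\rangle Av_i$. So (3) gives
$$\|A(R^e-\mathbb ER^e)f\|_{(p)}^2\lesssim m\,\|\langle v,f\rangle Av\|_{(p)}^2 .$$
For smooth $f$ we have $|\langle v,f\rangle|\le\|\Sigma^{-1}f\|_\infty\|V\|_{L^1}$, so the right side is $\lesssim\nu\gamma$ with $p=9/4$. For general $f$, take $p=2$. The operator $\mathbb E[\|Av\|^2v\otimes v]$ is a multiplier, and by (10) its eigenvalues are
$$\mathbb E[\|Av\|^2\|P_\ell v\|^2]/N_\ell\lesssim\gamma\nu/(m\lambda_\ell).$$
The right side is then $\lesssim\nu\gamma\|f\|_K^2$.

Adding the three contributions proves (b) and (c). ∎

### C.4 The lower bound: part (d)

The operator $\mathbb E[RA_T^2R]$ is a nonnegative multiplier. We may therefore assume that $f$ is a unit harmonic of a fixed degree $\ell_0$.

For even $\ell$, put $I_\ell=\int V\zeta_{\ell,u}=\sigma_\ell\langle v,\zeta_{\ell,u}\rangle$. Since $|\zeta_{\ell,u}-1|\lesssim(\ell D)^{1/2}$, Lemma B.1 gives
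$$I_0=O_\star\big(\sqrt{\nu/m}\big),\qquad I_\ell-I_0=O_\star\big(\sqrt{\ell h}\,\sqrt{\nu/m}\big). \tag{16}$$
Next, $\omega I_0=\sigma_0\langle g_u,R^e_{-1}1\rangle$. Averaging over $u$ and applying (15) to the constant function gives
$$\mathbb E[\omega I_0]=\sigma_0^2\,\mathbb E\|R^e_{-1}1\|^2\gtrsim\nu.$$
By (5) and (16), also $\mathbb E[\omega I_\ell]\gtrsim\nu$ when $\ell h\le c_1$, for a small constant $c_1$. For such $\ell$, Cauchy–Schwarz yields
$$\mathbb EI_0^2\ge\frac{(\mathbb E\omega I_0)^2}{\mathbb E\omega^2}\gtrsim\frac\nu m,\qquad\mathbb E\frac{I_\ell^2}{\omega^2}\ge\frac{(\mathbb E\omega I_\ell)^2}{\mathbb E\omega^4}\gtrsim\frac1{m^2}. \tag{17}$$

Let $\mathcal J$ be the set of even $\ell$ with $\ell_0<\ell\le c_1T^{1/(2s)}$. On $\mathcal J$ we have $\ell h\le c_1$ and $1-e^{-T\lambda_\ell}\gtrsim1$. For $m\ge m_0$ we also have $\sum_{\mathcal J}N_\ell/\lambda_\ell\gtrsim T^{1+\beta}$.

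**Even $\ell_0$.** Let $a=\Sigma^{-1}f$ and $w_u=\mathbb E[\langle v,f\rangle v\mid u]$. The function $a$ is even and Lipschitz, so Lemma B.1 gives
$$\langle v,f\rangle=\int Va=a(u)I_0+O_\star\big(\sqrt h\sqrt{\nu/m}\big).$$
By symmetry, $\mathbb E[I_0^2\mid u]$ does not depend on $u$. Hence, for $\ell\in\mathcal J$,
$$\sigma_\ell\langle w_u,\zeta_{\ell,u}\rangle=a(u)\,\mathbb EI_0^2+O(\sqrt{c_1}\,\nu/m).$$
If $c_1$ is small enough, (17) implies
$$\mathbb E\|P_\ell w_u\|^2\ge N_\ell\,\mathbb E\langle w_u,\zeta_{\ell,u}\rangle^2\gtrsim\frac{N_\ell}{\lambda_\ell}\frac{\nu^2}{m^2}.$$
The mean $\mathbb Ew_u=\mathbb E[v\otimes v]f$ has degree $\ell_0\notin\mathcal J$.

The variance of a function of independent variables is at least the sum of the variances of its conditional expectations given single variables. By (4),
$$\mathbb E\|A_TR^ef\|^2\ge m\,\mathbb E\|A_T(w_u-\mathbb Ew_u)\|^2\gtrsim\nu^2T^{1+\beta}/m .$$

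It remains to show that the second term in (12) is negligible. The random signs, (9) and (10) give
$$\mathbb E\|Z^*f\|^2=\frac m{4d}\,\mathbb E[\omega^{-2}\langle v,f\rangle^2]\lesssim\frac1m.$$
So $\mathbb E\|\psi_f\|\lesssim\nu/\sqrt m$, and interpolation with (14) gives $\|\psi_f\|_{(12)}=o(\nu)$ as $m\to\infty$. Since $T^{1+\beta}\ge m$, (13) now yields
$$\mathbb E\|A_TZ\psi_f\|^2\le\|A_TZ\|_{(12/5)}^2\|\psi_f\|_{(12)}^2=o(\nu^2T^{1+\beta}/m),$$
uniformly in $T$.

**Degree $\ell_0=1$.** Here $Rf=ZQf$. By symmetry,
$$d\,\mathbb E\|A_TRf\|^2=\mathbb E\|A_TZQ\|_{\rm HS}^2\ge\mathbb E\big[\|A_TZ'\|_{\rm HS}^2\,\|Z\|^{-4}\big].$$
The random signs and (17) give
$$\mathbb E\|A_TZ'\|_{\rm HS}^2=\frac m{4d}\,\mathbb E\frac{\|A_Tv\|^2}{\omega^2}\gtrsim m\sum_{\ell\in\mathcal J}\frac{N_\ell}{\lambda_\ell}\,\mathbb E\frac{I_\ell^2}{\omega^2}\gtrsim\frac{T^{1+\beta}}m .$$
Inequality (13) bounds a higher moment at the same scale. By the Paley–Zygmund inequality, $\|A_TZ'\|_{\rm HS}^2\gtrsim T^{1+\beta}/m$ with probability at least some $c>0$. By Markov's inequality, $\|Z\|^2\lesssim1/\nu$ outside an event of probability $c/2$. Restricting the expectation to the intersection proves (d). ∎

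## D The Finite Student and the Learning Curve

**Lemma D.1.** *Let $2\le M<\infty$, $M^{-\alpha}\le t\le1$ and $p\ge2$. For every $y\in\mathcal H$,*
$$\big\|(\hat K+t)^{-1/2}(\hat K-K)y\big\|_{(p)}^2\le C_p\,\frac{t^{-\beta}}M\,\|\Sigma y\|_{L^p}^2 .$$

*Proof.* Let $\hat K_j$ be the empirical kernel of $j=\lceil t^{-\beta}/4\rceil\le\lfloor M/2\rfloor$ units, and let $b$ be the hole function of their weights. Lemma A.1(2) gives
$$\langle y',g_u\rangle^2\lesssim\big(j+b(u)^3/t\big)\,\langle y',(\hat K_j+t)y'\rangle\qquad\text{for all }y'\in\mathcal H.$$
Since $j^{-3/n}/t\asymp j$, Lemma A.1(3) shows that, uniformly in $u$,
$$\langle g_u,(\hat K_j+t)^{-1}g_u\rangle=O_\star(t^{-\beta}). \tag{18}$$
The left side is convex in the kernel, and a larger empirical kernel is the average of its subsampled kernels of size $j$. So (18) holds for any number of units at least $j$.

Split the student's units into groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Write $(\hat K-K)y=\xi'+\xi''$ for the corresponding centered sums. If $\hat K''$ is the empirical kernel of the second group, then $\hat K+t\succeq\frac13(\hat K''+t)$. The operator $\hat K''$ is independent of $\xi'$. By (3) and (18), with $u$ an independent uniform point,
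$$\|(\hat K+t)^{-1/2}\xi'\|_{(p)}^2\le\frac{C_p}M\big\|(\Sigma y)(u)\,(\hat K''+t)^{-1/2}g_u\big\|_{(p)}^2\le C_p'\frac{t^{-\beta}}M\|\Sigma y\|_{L^p}^2 .$$
The same argument applies to $\xi''$. ∎

**Proof of Proposition 6.3.** Put $t=1/T$. Integrate along the two rays $z=-t+xe^{\pm i\pi/4}$, $x\ge0$, oriented around the spectra:
$$Y_Ty=\frac1{2\pi i}\int e^{-Tz}(z-\hat K)^{-1}(\hat K-K)(z-K)^{-1}y\,dz .$$
On these rays $|z-\lambda|\ge(\lambda+t)/\sqrt2$ for all $\lambda\ge0$, and $\int|e^{-Tz}||dz|\lesssim t$. In particular, $\|(z-\hat K)^{-1}\xi\|^2\le2T\|(\hat K+t)^{-1/2}\xi\|^2$ for every $\xi$. Apply Minkowski's inequality, and then Lemma D.1 to real and imaginary parts:
$$\|Y_Ty\|_{(p)}^2\le C_p\frac{T^{\beta-1}}M\sup_z\|\Sigma(z-K)^{-1}y\|_{L^p}^2 .$$
The case $p=2$ gives (a). For (b), use $\|\Sigma(z-K)^{-1}f\|_\infty\le\|(z-K)^{-1}f\|\le\sqrt2\|K^{-1}f\|$.

For (c), the operator $\mathbb E\Pi_T$ is a nonnegative multiplier. We may therefore take $f$ to be a unit harmonic of fixed degree $\ell_0$ and eigenvalue $\mu$. Let $J=\lceil C_1T^{\beta/n}\rceil$, with $C_1>\ell_0$ a large constant.

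Suppose $J^n>M$. Then $T^{\beta-1}/M\lesssim M^{-\alpha}$. The norm $\|\Pi_Tf\|$ is at least the distance from $f$ to the span of the student's units. So Proposition 6.2(a), applied at width $M$, proves the claim.

Suppose now that $J^n\le M$. Put $\xi=(\hat K-K)f=(\hat K-\mu)f$. Since $\|\hat K-\mu\|\le1$, we have $\|\Pi_T\xi\|\le\|\Pi_Tf\|$. The vector
$$\xi_J=P_{>J}\xi=\frac1M\sum_j\langle f,g_{u_j'}\rangle P_{>J}g_{u_j'}$$
has independent centered summands. By (2), $\kappa:=\|P_{>J}g_u\|^2\asymp J^{-3}$ does not depend on $u$. Hence $\mathbb E\|\xi_J\|^2=\mu\kappa/M$. Separating the first summand gives
$$\mathbb E\langle\xi_J,\hat K\xi_J\rangle=\mathbb E\langle\xi_J,g_{u_1'}\rangle^2\le\frac{\mu\kappa}M\Big(\frac\kappa M+\|KP_{>J}\|\Big)\lesssim\frac{J^{-6-n}}M .$$
On the range of $\mathrm{id}-\Pi_T$ we have $\hat K^{-1}\preceq2(\hat K+t)^{-1}$. Therefore
$$\|\xi_J\|^2=\langle\xi_J,\xi\rangle\le\|\xi_J\|\,\|\Pi_T\xi\|+\sqrt2\,\|\hat K^{1/2}\xi_J\|\,\|(\hat K+t)^{-1/2}\xi\| .$$
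By Cauchy–Schwarz and Lemma D.1, the last term has expectation $\lesssim(J^{-3}/M)(T^\beta/J^n)^{1/2}$. For large $C_1$, this is at most $\frac12\mathbb E\|\xi_J\|^2$. It follows that
$$\mathbb E\|\Pi_T\xi\|^2\ge\tfrac14\mathbb E\|\xi_J\|^2\asymp J^{-3}/M\asymp T^{\beta-1}/M. \qquad∎$$

**Two floors.** Every monotone filter produces a student of norm at most $\|f_{\rm teacher}\|=\sqrt{1-\mathcal L_{\rm TE}}$. As Medvedev et al. observe (Theorem 4.5), its error is then at least
$$\big(1-\sqrt{1-\mathcal L_{\rm TE}}\big)^2\ge\mathcal L_{\rm TE}^2/4.$$
Its error is also at least the squared distance from $f$ to the span of its own units. By Proposition 6.2(a), these floors have orders $\nu^2$ and $M^{-\alpha}$, both in probability and in expectation.

**Proof of Theorem 6.1.** Write (1) as $\|U+W\|^2$, where
$$U=e^{-T\hat K}f=e^{-TK}f+Y_Tf,\qquad W=A_Tr-Y_Tr .$$
The two networks are independent, so Propositions 6.3(a) and 6.2(b) give
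$$\mathbb E\|Y_Tr\|^2\lesssim\nu^2T^{1+\beta}/M\le T^{\beta-1}/M. \tag{19}$$
The upper bound follows from (19) and Propositions 6.2(c) and 6.3(a).

For the lower bound, let $S=\mathbb E\mathcal L_{\rm ST}(T)$. The first floor gives $\nu^2\lesssim S$. Jensen's inequality over the teacher gives $\mathbb E\|U\|^2\le2S+2\|\mathbb Er\|^2\lesssim S$. Consequently $\mathbb E\|W\|^2\lesssim S$ as well.

Since $\|U\|\ge e^{-1}\|\Pi_Tf\|$, Proposition 6.3(c) gives $T^{\beta-1}/M\lesssim S$. Hence $\mathbb E\|Y_Tf\|^2+\mathbb E\|Y_Tr\|^2\lesssim S$. The triangle inequality now gives
$$\|e^{-TK}f\|^2+\mathbb E\|A_Tr\|^2\lesssim S.$$
Finally, $\nu^2T^{1+\beta}/m\lesssim S$. This follows from Proposition 6.2(d) if $T^{1+\beta}\ge m$, and from $\nu^2\lesssim S$ otherwise. For $M=\infty$ the same proof applies with $Y_T=0$. ∎

## E Proof of Theorem 4.1

Put $B=\nu(m/M)^\theta$ and $T_0=\nu^{-1}\sqrt{m/M}$. For finite $M$,
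$$\nu^2T_0^{1+\beta}/m=T_0^{\beta-1}/M=B. \tag{20}$$

If part 1 fails, there is a sequence with $m\to\infty$ along which $\inf_T\mathcal L_{\rm ST}(T)/\mathcal E\to0$ in probability. If part 2 fails, there is a sequence with $m\to\infty$ along which the filtered student has expected error $o(\mathcal E)$.

In either case, the two floors force $\nu^2=o(\mathcal E)$ and $M^{-\alpha}=o(\mathcal E)$. Thus $M$ is eventually finite, $\mathcal E\sim B$, $\nu^2=o(B)$ and $M/m\to\infty$. In particular, for each fixed $\tau>0$, the time $\tau T_0$ eventually lies in $[m^{1/(1+\beta)},1/\nu]$.

Let $U_\tau,W_\tau$ be the vectors $U,W$ at time $\tau T_0$. Smoothness of $f$ and the first inequality in (19) give
$$\|U_\tau-Y_{\tau T_0}f\|^2=o(B),\qquad\mathbb E\|W_\tau-A_{\tau T_0}r\|^2=o(B). \tag{21}$$
By Propositions 6.2 and 6.3, for each fixed $\tau$ we eventually have
$$\mathbb E\|U_\tau\|^2\asymp\tau^{\beta-1}B,\qquad\mathbb E\|W_\tau\|^2\asymp\tau^{1+\beta}B, \tag{22}$$
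with constants independent of $\tau$.

**Part 1.** The vectors $U_1$ and $A_{T_0}r$ are independent. Propositions 6.3(b) and 6.2(c) bound their higher moments at the scale $\sqrt B$. By the Paley–Zygmund inequality and (21), there is $c_0>0$ such that, eventually, with probability at least $c_0$,
$$\min(\|U_1\|^2,\|W_1\|^2)\ge c_0B.$$
By (22), we can fix $\tau_0>1$ so that $\|W_{1/\tau_0}\|^2$ and $\|U_{\tau_0}\|^2$ are both at most $c_0B/4$, outside an event of probability $c_0/2$.

The norm $\|U_\tau\|$ decreases with $\tau$, and $\|W_\tau\|$ increases. So, with probability at least $c_0/2$:

- $\|U_\tau+W_\tau\|^2\ge c_0B/4$ for all $\tau\notin[1/\tau_0,\tau_0]$;
- $\|U_\tau\|^2+\|W_\tau\|^2\ge c_0B$ for all $\tau$.

We reach a contradiction once we show that $\langle U_\tau,W_\tau\rangle/B\to0$ in probability, uniformly on $[1/\tau_0,\tau_0]$.

The inequality $xe^{-x}\le\min(e^{-x/2},1-e^{-x})$ gives $\tau\|\partial_\tau U_\tau\|\le\|U_{\tau/2}\|$ and $\tau\|\partial_\tau W_\tau\|\le\|W_\tau\|$. On this interval, the inner product is therefore Lipschitz with constant $2\tau_0\|U_{1/(2\tau_0)}\|\|W_{\tau_0}\|$, whose expectation is $O(B)$. So it suffices to treat one fixed $\tau$. By (21), it suffices to treat $\langle Yf,Ar\rangle$, where $Y=Y_{\tau T_0}$ and $A=A_{\tau T_0}$.

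Fix integers $L,J\ge1$. Proposition 6.3(a) gives
$$\mathbb E|\langle YP_{>L}f,Ar\rangle|\le C_\tau B\,\|P_{>L}f\|_K .$$
It also shows that the nonnegative multiplier $\mathbb E[YP_{\le L}Y]$ has trace at most $C_{\tau,L}B$. Its eigenvalue in degree $\ell$ is then at most $C_{\tau,L}B/N_\ell$. Since $P_{\le L}f\otimes P_{\le L}f\preceq P_{\le L}$, independence gives
$$\mathbb E\langle YP_{\le L}f,Ar\rangle^2\le C_{\tau,L}B\Big(\mathbb E\|P_{\le J}r\|^2+\frac{\mathbb E\|Ar\|^2}{N_J}\Big)\le C'_{\tau,L}B\Big(C_J\nu^2+\frac B{N_J}\Big).$$
The last step uses Proposition 6.2(b) and (c). Pass to the limit along the sequence, then let $J\to\infty$, and then let $L\to\infty$. This proves $\mathbb E|\langle Yf,Ar\rangle|=o(B)$, as required.

**Part 2.** The error vector is $(\mathrm{id}-\varphi(\hat K))f+\varphi(\hat K)r$, and by assumption its expected squared norm is $o(B)$. Since $\|\mathbb Er\|^2=o(B)$, Jensen's inequality over the teacher and then the triangle inequality give
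$$\mathbb E\|(\mathrm{id}-\varphi(\hat K))f\|^2=o(B),\qquad\mathbb E\|\varphi(\hat K)r\|^2=o(B).$$
If $\varphi(1/T_0)\le\frac12$, the first expectation is at least $\frac14\mathbb E\|\Pi_{T_0}f\|^2\gtrsim B$. So eventually $\varphi(1/T_0)>\frac12$. Considering $x\le1/T_0$ and $x>1/T_0$ separately, we obtain
$$(1-e^{-\tau T_0x})^2\le4\varphi(x)^2+4\tau^2(1-e^{-T_0x})^2\qquad(x\ge0).$$
By (22), this implies $c\tau^{1+\beta}B\le o(B)+C\tau^2B$. Since $\beta<1$, this is false for a small fixed $\tau$. ∎

## F Proofs of Theorem 3.1 and Corollary 3.2

**Theorem 3.1.** We have $\sqrt m\le T_\star\le1/\nu$, so smoothness gives $\|e^{-T_\star K}f\|^2\lesssim\nu^2$. By (20),
$$\nu^2T_\star^{1+\beta}/m=\max(B,\nu^2),\qquad T_\star^{\beta-1}/M\le B.$$
Theorem 6.1 therefore gives $\mathbb E\mathcal L_{\rm ST}(T_\star)\lesssim\mathcal E$. Theorem 4.1(1) gives $\mathbb E\inf_T\mathcal L_{\rm ST}(T)\gtrsim\mathcal E$. For the probability statement, apply Markov's inequality to $\mathcal L_{\rm ST}(T_\star)$, $\mathcal L_{\rm TE}$ and $1/\mathcal L_{\rm TE}$, using Proposition 6.2(a). ∎

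**Corollary 3.2.** Part 2 follows from Theorems 3.1 and 4.1(1), because $B=O(\nu^2)$ exactly when $M=\Omega(m^{1+\alpha/\theta})$.

For part 1, suppose first that $M/m$ is bounded along a subsequence. The second floor and $\mathcal L_{\rm TE}$ then both have order $\nu$ in probability, so the ratio cannot tend to zero.

Suppose instead that $M/m\to\infty$, and take $T=\epsilon/\nu$ with $\epsilon\in(0,1)$ fixed. Since $\|f\|_K<\infty$, dominated convergence gives $T\|e^{-TK}f\|^2\to0$. Propositions 6.2(b) and 6.3(a) and inequality (19) do not use smoothness, and they yield
$$\mathbb E\mathcal L_{\rm ST}(T)/\nu\lesssim o(1)+\epsilon+\epsilon^{1+\beta}+\epsilon^{\beta-1}m/M .$$
Letting $\epsilon\to0$ sufficiently slowly gives $\mathbb E\mathcal L_{\rm ST}=o(\nu)$. By Proposition 6.2(a), $\nu/\mathcal L_{\rm TE}$ is bounded in probability. Hence $\mathcal L_{\rm ST}/\mathcal L_{\rm TE}\to0$ in probability. ∎
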